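# On Acceleration of Variance Reduced Stochastic Gradient Methods by Scheduling Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reddi, Hefny, Sra, Póczos and Smola showed that SAG, SVRG and SAGA are one constant step size iteration run under different *schedules*, the rules that decide which old gradients are in use. We ask whether a schedule alone can accelerate this iteration, and show that it can. For $n$ smooth convex components and condition number $\kappa$, we give a schedule that only replays gradients it has already computed. It needs $O((n+\sqrt{n\kappa}+\kappa/n^{1/3})\log((n+\kappa)/\epsilon))$ iterations, each with one gradient evaluation. For $n\lesssim\kappa\le n^{5/3}$ this matches the lower bound for all randomized first-order methods. We also prove two limits. Unbiased schedules never accelerate. Schedules that stay in the convex hull of the iterates need $\Omega((\kappa/n)\log(1/\epsilon))$ iterations, and this bound is attained for large $\kappa$.

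## 1 Introduction

Variance reduced (VR) stochastic methods are standard tools for the finite-sum problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Suppose each $f_i$ is convex with $L$-Lipschitz gradient, $f$ is $\lambda$-strongly convex, and $\kappa=L/\lambda$. Then SAG [2], SVRG [3] and SAGA [4] need $O((n+\kappa)\log(1/\epsilon))$ gradient evaluations. The optimal dependence on $\kappa$ is $\sqrt{n\kappa}$ [15]. The gradient methods known to reach it add momentum, extrapolation or an outer proximal loop.

Building on [4], Reddi et al. [1] wrote SAG, SVRG and SAGA as a single iteration with a replaceable subroutine, ScheduleUpdate. They proposed designing new methods through this subroutine, and left the tradeoffs between space, time and accuracy open. Their subroutine receives every past iterate and the whole sequence of sampled indices, yet existing schedules use little of this information. This suggests a question: *with the iteration fixed and the step size constant, how fast can a schedule make it?*

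**Contributions.** (i) We construct a schedule, Replay, that attains the optimal finite-sum rate for $n\lesssim\kappa\le n^{5/3}$. For larger $\kappa$ it improves on the rate of SAGA by a factor $n^{1/3}$. To our knowledge it is the first schedule with a dependence on $\kappa$ better than linear in any regime. (ii) We show that bias is necessary for any such gain. (iii) For schedules that stay in the convex hull of the iterates, we show that the largest possible gain as $\kappa\to\infty$ is $\Theta(n)$. In particular, some polynomial restriction on $\kappa$ in (i) is unavoidable.

**Related work.** General unbiased schedules are analyzed in [1, 5], and biased estimators in [7, 8, 9]. For $\kappa\ge n$, none of these analyses improves on $O(\kappa\log(1/\epsilon))$. The improvement in [6] concerns $\kappa\ll n$. Accelerated finite-sum methods include Catalyst [10], the method of Lan and Zhou [11], Katyusha [12], SSNM [13] and the framework of [14]. All of them change the iteration.

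The closest idea to ours is due to Mitliagkas et al. [16], who observed that geometrically distributed staleness gives the *expected* SGD update the form of a momentum step. Their identity does not give an accelerated guarantee for the random iterates. Analyses of incremental aggregated gradients treat staleness as an error [17], while [18] accelerates under delay by explicit momentum. Acceleration through step sizes alone [19, 20] is similar in spirit but uses a different mechanism. Our proofs borrow the auxiliary sequence of Nesterov's method (see [21]), the comparison with idealized iterates [22], and the polynomial approach to lower bounds (see [23]).

## 2 A Replay Schedule for VR Stochastic Methods

We keep the assumptions above and write $x^*$ for the minimizer. The generic algorithm of [1] maintains a table $A^t=\{\alpha_i^t\}_{i=1}^n$ of points, which we call *anchors*.

> **Algorithm 1** (from [1]). Given $x^0$ and $\eta>0$, set $\alpha_i^0=x^0$ for all $i$. Draw $I_T=(i_0,\dots,i_T)$ independently and uniformly from $[n]$. For $t=0,\dots,T-1$, set
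> $$x^{t+1}=x^t-\eta\Big(\nabla f_{i_t}(x^t)-\nabla f_{i_t}(\alpha^t_{i_t})+\frac1n\sum_i\nabla f_i(\alpha_i^t)\Big),$$
> $$A^{t+1}=\text{ScheduleUpdate}\big(\{x^l\}_{l=0}^{t+1},A^t,t,I_T\big).$$
> Return $x^T$.

We call a schedule *unbiased* if $i_t$ is independent of $(x^t,A^t)$ for all $t$. We call it *pure* if every $\alpha_i^t$ is one of $x^0,\dots,x^t$, and *convex* if every $\alpha_i^t$ lies in their convex hull. All the schedules in [1] are pure. All except SAG are unbiased. SAG reads the next index in order to arrange $\alpha^t_{i_t}=x^t$.

Replay is pure and looks ahead exactly as far as SAG does. It keeps one *live* table, together with several *archived* copies of its earlier states, and cycles through them.

> **Replay.** The parameters are an epoch size $m\ge14$ and a small $\theta>0$. Put $c=13$, $R=m-c$ and $\gamma=\theta/n$. Keep tables $B_r=\{\beta_{r,i}\}_{i=1}^n$ for $r=0,\dots,R$, all initially filled with $x^0$. The live table is $B_0$.
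>
> *At iteration $t=km+j$, with $0\le j<m$:*
> 1. Let $r(j)=j+1$ if $j<R$, and $r(j)=0$ otherwise. Let $A^t$ be a copy of $B_{r(j)}$ with entry $i_t$ replaced by $x^t$.
> 2. Mark the iteration with probability $\theta_j=\theta/(1-(m-1-j)\gamma)$.
>
> *At the end of each epoch:*
>
> 3. With probability $\gamma R$, overwrite a uniformly chosen table among $B_1,\dots,B_R$ by $B_0$.
> 4. For the marked iterations $t$ of this epoch, in increasing order, set $\beta_{0,i_t}=x^t$.
>
> All random choices are independent of each other and of $I_T$.

Under this schedule, Algorithm 1 becomes $x^{t+1}=x^t-\frac\eta n\sum_i\nabla f_i(\alpha_i^t)$. After an initial pass at $x^0$, the only new gradient at iteration $t$ is $\nabla f_{i_t}(x^t)$. The choice of which stored gradients to use does not depend on their values.

Over an epoch, the iterate moves along the sum of $m$ table averages. An archived table survives for about $n/\theta$ epochs, so this sum acts as a momentum buffer. The difficulty is that a speedup of order $m$ requires a step size of order $m/L$, far too large for smoothness to control a single step.

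Three features of the schedule address this. Tables are copied whole, so the noise from overwriting one depends only on table averages. They are copied to random positions, so the partial sums within an epoch grow like $\sqrt m$ rather than $m$. They are replayed in a fixed order, so consecutive epochs trace nearly parallel paths. Our analysis follows the average of $f$ along such a path.

### 2.1 Convergence Analysis

**Theorem 1.** *There are absolute constants $\theta\in(0,1/14]$ and $C$ such that the following holds. Let $n\ge\theta^{-3}$, $14\le m\le n^{1/3}$ and $\eta=\theta^2m/L$. Then, for every multiple $T$ of $m$, Algorithm 1 with the Replay schedule satisfies*

$$\mathbb E[f(x^T)-f(x^*)]\le C(nm^2+\kappa)\exp\Big(-\frac{T}{C(nm+\kappa/m)}\Big)\,[f(x^0)-f(x^*)].$$

Thus storing about $m$ tables divides the term $\kappa$ by $m$. Now take $m=\max\{14,\lfloor\min\{\sqrt{\kappa/n},\,n^{1/3}\}\rfloor\}$. Then $nm^2=O(n+\kappa)$, and we obtain the following.

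**Corollary 1.** *For $n\ge\theta^{-3}$, Replay achieves $\mathbb E[f(x^T)-f(x^*)]\le\epsilon\,[f(x^0)-f(x^*)]$ with*

$$O\Big(\Big(n+\sqrt{n\kappa}+\frac{\kappa}{n^{1/3}}\Big)\log\frac{n+\kappa}{\epsilon}\Big)$$

*iterations and gradient evaluations.*

For comparison, let $\kappa>161n$ and $1/\epsilon>60\sqrt{\kappa/n}$. Then every randomized algorithm needs $\Omega(n+\sqrt{n\kappa}\log(\epsilon^{-1}\sqrt{n/\kappa}))$ component oracle calls on some instance of sufficiently large dimension [15, Theorem 8]. Corollary 1 is therefore optimal up to a constant factor when $161n<\kappa\le n^{5/3}$ and $\epsilon\le1/\kappa$. At $\kappa=n^{5/3}$, the cost per digit of accuracy is $O(n^{4/3})$, against $O(n^{5/3})$ for SAG, SVRG and SAGA.

## 3 Limits of Scheduling

We now show that Replay needs both its bias and a restriction on $\kappa$. The first statement is an elementary observation.

**Theorem 2.** *There is a two-dimensional quadratic instance on which, for every unbiased schedule, every $\eta$ and every $T$,*

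$$\mathbb E[f(x^T)-f(x^*)]\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2T}[f(x^0)-f(x^*)].$$

The second statement allows the schedule to know $f$ and all future indices, and to evaluate any number of gradients.

**Theorem 3.** *Let $n\ge2$, $\kappa\ge2$ and $T\ge1$. There is a quadratic instance of dimension $2T+2$ on which, for every convex schedule, every $\eta$ and every $I_T$,*

$$f(x^T)-f(x^*)\ge2^{-8}\exp(-1824\,nT/\kappa)\,[f(x^0)-f(x^*)].$$

Hence convex schedules need $\Omega((\kappa/n)\log(1/\epsilon))$ iterations, and none of them attains the optimal rate when $\kappa\gg n^3$.

### 3.1 Convergence Analysis of a Matching Schedule

A variant of SVRG attains the bound of Theorem 3. Use epochs of length $n$, put $a=n^{-3}$, and keep a point $y$ that is initially $x^0$. In an epoch with iterates $x_0,\dots,x_n$, set the sampled anchor to the current iterate and all other anchors to $w=(1-a)y+ax_0$. At the end of the epoch, replace $y$ by $(1-a)y+\frac an\sum_{j=1}^nx_j$. This schedule is convex. It uses $O(d)$ storage and three gradient evaluations per iteration on average.

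**Theorem 4.** *Let $n\ge4$ and $\eta=n/(16L)$. There is an absolute constant $C$ such that, for every multiple $T$ of $n$, this schedule satisfies*

$$\mathbb E[f(x^T)-f(x^*)]\le C(n^5+\kappa)\exp\Big(-\frac{T}{C(n^4+\kappa/n)}\Big)[f(x^0)-f(x^*)].$$

For $\kappa\ge n^5$ and $\epsilon\le1/\kappa$, the complexity of the best convex schedule is therefore $\Theta((\kappa/n)\log(1/\epsilon))$.

## 4 Discussion & Future Work

The framework of [1] contains an optimally accelerated method. It suffices to take the update of SAG with a larger constant step and to choose which old gradients it averages. This is a theoretical result: our constants are not optimized, we report no experiments, and Replay stores far more than Katyusha does.

One gap remains. Pure schedules attain the optimal rate up to $\kappa=n^{5/3}$ and cannot do so beyond order $n^3$. We have not determined the threshold between these values. It would also be interesting to know whether a speedup of order $m$ requires order $m$ tables in a pure schedule.

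## A Appendix

**Notation.** Subtracting from each $f_i$ its tangent at $x^*$ does not change Algorithm 1. We therefore assume $x^*=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$, so that $0\le f_i(x)\le\frac L2\|x\|^2$. We put $\mu=(1-1/n)\eta$, $\operatorname{Av}_i=\frac1n\sum_{i=1}^n$ and $\operatorname{Av}_j=\frac1m\sum_{j=0}^{m-1}$, and define $\operatorname{Av}_l$ like $\operatorname{Av}_j$.

Within an epoch, $\mathbb E$ is conditional on the iterate and the stored tables or averages at its start. A superscript $+$ denotes the value at the start of the next epoch. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants **independent of $\theta$**. Lemmas 1 and 2 are at the end.

### Implementation Details

For each table, Replay stores the $n$ gradients and their average. An iteration reads one stored gradient and one average, and so costs $O(d)$. Copying a table costs $O(nd)$ and happens with probability at most $m/n$ per epoch. The expected cost per iteration is thus $O(d)$, and the storage is $O(mnd)$.

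### Proof of Theorem 1

Put $p=\gamma m$ and $s=\eta m/n$. The hypotheses $m^3\le n$ and $n\ge\theta^{-3}$ give

$$\begin{gathered}\eta/2\le\mu\le\eta,\qquad p\le\mu L\le\theta^2m,\qquad pm^2\le\theta,\qquad p\sqrt n\le\theta,\\ sL\le\theta^2/m,\qquad (sL)^2\le\theta^3p,\qquad \mu Lp\le\theta^3,\qquad s\le2\theta^2\mu,\qquad\mu p\le\theta s.\end{gathered}\tag{A.1}$$

We use these relations throughout.

**Step 1: The Lyapunov function.** Fix an epoch, with iterates $x_0=w,x_1,\dots,x_m=w^+$ and indices $i_0,\dots,i_{m-1}$. Let $g_r=\operatorname{Av}_i\nabla f_i(\beta_{r,i})$ and $g=g_0$. With $j'=\min\{j,R\}$, define

$$P_j=\sum_{r=1}^{j'}g_r,\qquad Q_j=P_j-\frac{j'}RP_R,\qquad M=P_R+cg,\qquad U=P_R+g,$$

$$w_j=w-\mu P_j,\qquad y_j=w_j+\mu M,\qquad z=w-\frac\mu\gamma U,\qquad h=\operatorname{Av}_j\nabla f(w_j).$$

The points $w_j$ form the idealized path of the epoch. The live table defines the affine minorant

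$$\ell(x)=\operatorname{Av}_i\big[f_i(\beta_{0,i})+\langle\nabla f_i(\beta_{0,i}),x-\beta_{0,i}\rangle\big]\le f(x),$$

whose gradient is $g$. Define the nonnegative numbers

$$F=\operatorname{Av}_jf(y_j),\qquad G=\operatorname{Av}_j(f-\ell)(y_j),\qquad Q=\operatorname{Av}_j\|Q_j\|^2,$$

$$N=\frac1R\sum_{r=1}^R\|g_r\|^2,\qquad Y_r=\operatorname{Av}_i\|\nabla f_i(\beta_{r,i})\|^2,\qquad Y=\frac1R\sum_{r=1}^RY_r.$$

Our Lyapunov function and its dissipation are

$$\Phi=2F+(c-1)G+\frac{\gamma}{2\eta m}\|z\|^2+\frac{\mu}{2p}\big(\|M\|^2+(c-1)\|g\|^2+Q\big)+\frac{6\mu}\gamma N+\frac Y{8L},$$

$$\mathcal D=\gamma F+pG+s\|h\|^2+\mu(\|g\|^2+N)+\frac\mu m(\|M\|^2+Q)+\frac{\gamma Y}L.$$

Both are determined by the state at the start of the epoch. We will show that $\mathbb E\Phi^+\le\Phi-\mathcal D/16$.

The definition of $\mathcal D$ gives

$$\|h\|^2\le\frac{\mathcal D}s,\qquad\|g\|^2+N\le\frac{\mathcal D}\mu\lesssim\frac{\theta^2\mathcal D}s,\qquad\|M\|^2+\|U\|^2+\operatorname{Av}_j\|P_j\|^2\lesssim\frac{m\mathcal D}\mu.\tag{A.2}$$

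Consequently,

$$L\operatorname{Av}_j\big(\|w_j-w\|^2+\|y_j-w\|^2\big)\lesssim m^2\mathcal D,\tag{A.3}$$

$$\operatorname{Av}_j\|\nabla f(w_j)\|^2\le\|h\|^2+L^2\operatorname{Av}_j\|w_j-w\|^2\lesssim\Big(\frac nm+m^3\Big)\frac{\mathcal D}\mu\lesssim\frac{n\mathcal D}\mu.\tag{A.4}$$

Apply Lemma 1(b) to $f_i$, and to $f_i$ minus its tangent at $\beta_{0,i}$. This gives

$$\operatorname{Av}_j\operatorname{Av}_i\|\nabla f_i(y_j)\|^2\le2LF,\qquad\operatorname{Av}_j\operatorname{Av}_i\|\nabla f_i(y_j)-\nabla f_i(\beta_{0,i})\|^2\le2LG,\tag{A.5}$$

and hence $Y_0\le4L(F+G)$.

**Step 2: The iterates stay near the idealized path.** The update can be written as

$$x_{j+1}=x_j-\mu g_{r(j)}-\frac\eta n\zeta_j,\qquad\zeta_j=\nabla f_{i_j}(x_j)-\nabla f_{i_j}(\beta_{r(j),i_j})+g_{r(j)}.$$

Given the earlier indices, $\zeta_j$ has mean $\nabla f(x_j)$. With $e_j=-\frac\eta n\sum_{l<j}\zeta_l$, we have

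$$d_j:=x_j-w_j=e_j-\mu(j-j')g,\qquad w^+=w-\mu M+e_m.$$

Let $\omega=L\operatorname{Av}_j\mathbb E\|d_j\|^2$. It is finite because an epoch has finitely many outcomes. Splitting $e_j$ into its drift and its martingale part gives, for all $j\le m$,

$$\mathbb E\|e_j\|^2\le2s^2\operatorname{Av}_l\mathbb E\|\nabla f(x_l)\|^2+\frac{2s^2}m\operatorname{Av}_l\operatorname{Av}_i\mathbb E\|\nabla f_i(x_l)-\nabla f_i(\beta_{r(l),i})\|^2.$$

By (A.4), the first average is $\lesssim n\mathcal D/\mu+L\omega$. By (A.3) and (A.5), the second is

$$\lesssim LF+Lm^2\mathcal D+L\omega+Y+Y_0\lesssim L\mathcal D/\gamma+L\omega.$$

Therefore

$$L\,\mathbb E\|e_j\|^2\lesssim\frac{Ls^2n}\mu\mathcal D+\frac{(sL)^2}p\mathcal D+(sL)^2\omega\lesssim\theta^2(\mathcal D+\omega).$$

The term $\mu(j-j')g$ vanishes for all but at most $c$ values of $j$. Its contribution to $\omega$ is thus $\lesssim L\mu^2\|g\|^2/m\le\theta^2\mathcal D$. It follows that $\omega\lesssim\theta^2(\mathcal D+\omega)$. For small $\theta$ we conclude that

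$$\omega\lesssim\theta^2\mathcal D,\qquad L\,\mathbb E\|e_m\|^2\lesssim\theta^2\mathcal D,\qquad L\operatorname{Av}_j\mathbb E\|x_j-w\|^2\lesssim m^2\mathcal D.\tag{A.6}$$

Put $\hat h=\operatorname{Av}_j\nabla f(x_j)$ and $\bar h=\mathbb E\hat h$. Since $\mathbb E\|\hat h-h\|^2\le L\omega$ and $sL\le1$,

$$\mathbb Ee_m=-s\bar h,\qquad\|\bar h-h\|\lesssim\theta\sqrt{\mathcal D/s},\qquad\mathbb E\|\hat h\|^2\lesssim\mathcal D/s.\tag{A.7}$$

**Step 3: Changes in the tables.** Let $\delta=g^+-g$, and apply Lemma 2 with $\varphi_i=\nabla f_i$. By (A.3), (A.5) and (A.6), the quantity $V$ of that lemma satisfies $V\lesssim LG+Lm^2\mathcal D\lesssim L\mathcal D/p$. Since $\mu L/(np)\le\theta$,

$$\mathbb E\delta=p(\bar h-g),\qquad\frac\mu p\mathbb E\|\delta\|^2\lesssim\frac{\mu p}s\mathcal D+\frac{\mu L}{np}\mathcal D\lesssim\theta\mathcal D.\tag{A.8}$$

Let $\Delta_j=\sum_{j<r\le R}(g_r^+-g_r)$ and $\Delta=\Delta_0$. Each archived table is overwritten with probability $\gamma$, and at most one is overwritten. Writing $W=\|g\|^2+N$, we get

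$$\mathbb E\Delta=\gamma(Rg-P_R)=pg-\gamma M,\qquad\|\mathbb E\Delta_j\|\le p\sqrt{2W},\qquad\mathbb E\|\Delta_j\|^2\le2pW.\tag{A.9}$$

Substituting in the definitions gives

$$M^+=M+\Delta+c\delta,\qquad z^+=z+e_m-\frac\mu\gamma(\Delta+\delta+\gamma M),\qquad y_j^+=w_j+b_j,$$

where $b_j=e_m+c\mu\delta+\mu\Delta_j$. By (A.6), (A.8) and (A.9),

$$L\,\mathbb E\|b_j\|^2\lesssim\theta^2\mathcal D+\mu Lp\,\mathcal D\lesssim\theta^2\mathcal D.\tag{A.10}$$

**Step 4: The function value terms.** Let $\psi=(c+1)f-(c-1)\ell$. This function is convex with $(c+1)L$-Lipschitz gradient, and

$$2F+(c-1)G=\operatorname{Av}_j\psi(y_j),\qquad2F^++(c-1)G^+=\operatorname{Av}_j\big[\psi(y_j^+)-(c-1)(\ell^+-\ell)(y_j^+)\big].$$

We have $y_j^+-y_j=b_j-\mu M$ and $y_j^+-x_j=b_j-d_j$. Lemma 1(a) at $x_j$, together with $\|\nabla\psi(x_j)-\nabla\psi(w_j)\|\lesssim L\|d_j\|$, gives

$$\psi(y_j^+)-\psi(y_j)\le-\mu\langle\nabla\psi(x_j),M\rangle+\langle\nabla\psi(w_j),b_j\rangle+O\big(L\|b_j\|^2+L\|d_j\|^2\big).$$

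Average over $j$ and take expectations. The last term becomes $O(\theta^2\mathcal D)$. The middle term becomes

$$\big\langle(c+1)h-(c-1)g,\ -s\bar h+c\mu p(\bar h-g)\big\rangle+\mu\operatorname{Av}_j\langle\nabla\psi(w_j),\mathbb E\Delta_j\rangle.$$

By (A.2) and (A.7), the two vectors in the first inner product are $(c+1)h+O(\theta\sqrt{\mathcal D/s})$ and $-s\,(h+O(\theta\sqrt{\mathcal D/s}))$. That inner product is therefore $-(c+1)s\|h\|^2+O(\theta\mathcal D)$. By (A.4) and (A.9), the remaining term is $O(p\sqrt n\,\mathcal D)=O(\theta\mathcal D)$.

Next, write

$$(\ell^+-\ell)(y_j^+)=(\ell^+-\ell)(y_j)+\langle\delta,b_j-\mu M\rangle.$$

Apply Lemma 2 with $\varphi_i(x)=f_i(x)+\langle\nabla f_i(x),y_j-x\rangle$. The average of these maps is at least $f(y_j)-\frac L2\|y_j-x\|^2$. Using (A.3), (A.6) and $pm^2\le\theta$, we obtain

$$\operatorname{Av}_j\mathbb E(\ell^+-\ell)(y_j)\ge pG-\frac{pL}2\operatorname{Av}_j\operatorname{Av}_l\mathbb E\|y_j-x_l\|^2\ge pG-O(\theta\mathcal D).$$

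By (A.8) and (A.10), $|\mathbb E\langle\delta,b_j\rangle|\lesssim\theta\sqrt{p/(\mu L)}\,\mathcal D\le\theta\mathcal D$. By (A.2), (A.7) and (A.8), $\mu|\langle\mathbb E\delta,M\rangle|\lesssim p\sqrt{\mu m/s}\,\mathcal D\le\theta\mathcal D$. In total, the expected change of $2F+(c-1)G$ is at most

$$-\mu\langle(c+1)\bar h-(c-1)g,M\rangle-(c+1)s\|h\|^2-(c-1)pG+O(\theta\mathcal D).\tag{A.11}$$

**Step 5: The quadratic terms.** By (A.7)–(A.9), $\mathbb E(z^+-z)=-(s+\mu m)\bar h=-\eta m\bar h$. Moreover,

$$\frac\gamma{2\eta m}\mathbb E\|z^+-z\|^2\le\frac\mu p\mathbb E\|\Delta\|^2+\frac\mu p\mathbb E\Big\|\delta+\gamma M-\frac\gamma\mu e_m\Big\|^2\le2\mu W+O(\theta\mathcal D).$$

Here we used (A.6), (A.8), (A.9), $\frac\mu p\gamma^2\|M\|^2\le\gamma\mathcal D$ and $\gamma^2\le p\mu L$.

Lemma 1(a), with $b=y_j$ and $a=y_j-w$, gives

$$\langle\nabla f(x_j),w\rangle\ge f(y_j)-\frac L2\|y_j-w\|^2-\frac L2\|y_j-x_j\|^2.$$

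By (A.3) and (A.6), this implies $\gamma\langle\bar h,w\rangle\ge\gamma F-O(\theta\mathcal D)$. Since $-\gamma\langle\bar h,z\rangle=-\gamma\langle\bar h,w\rangle+\mu\langle\bar h,U\rangle$, the expected change of $\frac\gamma{2\eta m}\|z\|^2$ is at most

$$-\gamma F+\mu\langle\bar h,M-(c-1)g\rangle+2\mu W+O(\theta\mathcal D).\tag{A.12}$$

Similarly, $\mathbb E(M^+-M)=cp\bar h-(c-1)pg-\gamma M$. By (A.8) and (A.9), the expected change of $\frac\mu{2p}(\|M\|^2+(c-1)\|g\|^2)$ is at most

$$\mu\langle c\bar h-(c-1)g,M\rangle-\frac\mu m\|M\|^2+(c-1)\mu\langle g,\bar h-g\rangle+2\mu W+O(\theta\mathcal D).\tag{A.13}$$

Each $Q_j$ is a combination of $g_1,\dots,g_R$ whose coefficients lie in $[-1,1]$ and sum to zero. Hence $\mathbb E(Q_j^+-Q_j)=-\gamma Q_j$ and $\mathbb E\|Q_j^+-Q_j\|^2\le2pW$. Also $\mathbb EN^+-N=\gamma(\|g\|^2-N)$ and $\mathbb EY^+-Y=\gamma(Y_0-Y)$. The expected change of the remaining terms of $\Phi$ is thus at most

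$$-\frac\mu mQ+\mu W+6\mu(\|g\|^2-N)+\frac\gamma2(F+G)-\frac{\gamma Y}{8L}.\tag{A.14}$$

**Step 6: Contraction.** Add (A.11)–(A.14). The terms $\langle\bar h,M\rangle$, $\langle g,M\rangle$ and $\langle\bar h,g\rangle$ cancel exactly. Since $c=13$, the coefficient of $\mu\|g\|^2$ is $-12+5+6=-1$, and that of $\mu N$ is $5-6=-1$. Hence

$$\mathbb E\Phi^+-\Phi\le-\frac\gamma2F-11pG-14s\|h\|^2-\mu W-\frac\mu m(\|M\|^2+Q)-\frac{\gamma Y}{8L}+O(\theta\mathcal D)\le-\frac{\mathcal D}{16},$$

once $\theta$ is a sufficiently small absolute constant.

By Lemma 1(b),

$$f(w)\le2F+L\operatorname{Av}_j\|y_j-w\|^2\lesssim F+L\mu^2\big(Q+\|M\|^2+\|g\|^2\big).$$

The right side is $\lesssim\Phi$, because $L\mu^2\le\mu/p$. It is also $\lesssim\mathcal D/\gamma$. Strong convexity and (A.2) now give

$$\frac\gamma{\eta m}\|z\|^2\le\frac{4\gamma f(w)}{\eta m\lambda}+\frac{2\mu}p\|U\|^2\lesssim\Big(\frac1{\eta m\lambda}+\frac1\gamma\Big)\mathcal D.$$

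Every other term of $\Phi$ is $\lesssim\mathcal D/\gamma$. Thus $\Phi\lesssim\theta^{-2}(n+\kappa/m^2)\mathcal D$, and each epoch multiplies the expectation of $\Phi$ by at most $\exp(-1/(C(n+\kappa/m^2)))$.

It remains to bound the initial value of $\Phi$. At the start, all $g_r$ equal $\nabla f(x^0)$, so $Q=0$ and $\|y_j-x^0\|\le\mu m\|g\|$. Each of $\|g\|^2$, $N$ and $Y$ is at most $2Lf(x^0)$. Hence $F+G\lesssim m^4f(x^0)$. The terms involving $M$, $U$, $g$, $N$ and $Y$ are $\lesssim nm^2f(x^0)$, and $\frac\gamma{\eta m}\|x^0\|^2\le2\kappa f(x^0)$. So initially $\Phi\lesssim(nm^2+\kappa)f(x^0)$. Iterating over $T/m$ epochs and using $f(w)\lesssim\Phi$ completes the proof. ∎

### Proof of Theorem 2

Let $u_1=\lambda$ and $u_2=L$. Take all $f_i(x)=\frac12(u_1x_1^2+u_2x_2^2)$ and $x^0_k=u_k^{-1/2}$, so that $f(x^0)=1$. For an unbiased schedule, $\mathbb E[x_k^{t+1}\mid x^t,A^t]=(1-\eta u_k)x_k^t$. The conditional Jensen inequality then gives

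$$\mathbb Ef(x^T)\ge\tfrac12\big[(1-\eta\lambda)^{2T}+(1-\eta L)^{2T}\big].$$

Finally, $\max\{|1-\eta\lambda|,|1-\eta L|\}\ge(\kappa-1)/(\kappa+1)$ for every $\eta$. ∎

### Proof of Theorem 3

Take all $f_i(x)=\frac12x^\top Hx$ with $H$ diagonal. Its entries $u_k$ are the $T+1$ Chebyshev nodes of $[\lambda,L]$ together with the $T+1$ Chebyshev nodes of $[\lambda,2\lambda]$. Let $x_k^0=u_k^{-1/2}$.

Fix a run, and fix convex weights representing each of its anchors. Then $x^t=\pi_t(H)x^0$, where $\pi_0=1$ and

$$\pi_{t+1}(u)=\pi_t(u)-\eta u\big[\pi_t(u)-(1-\tfrac1n)q_t(u)+(1-\tfrac1n)\tilde q_t(u)\big].$$

Here $q_t$ and $\tilde q_t$ are convex combinations of $\pi_0,\dots,\pi_t$. They represent the sampled anchor and the average of the other anchors. The total weight of $\pi_t$ in the bracket is at least $1/n$. By induction:

- $\pi_t$ has degree $t$, and its leading coefficient has modulus at least $(\eta/n)^t$;
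- $\pi_t(0)=1$, and $|\pi_t(u)|\le(1+3\eta|u|)^t$ for all complex $u$.

The ratio $f(x^T)/f(x^0)$ is the mean of $\pi_T^2$ over all $2T+2$ nodes. For either interval, map it affinely onto $\xi\in[-1,1]$ and expand $\pi_T=\sum_{k=0}^Ta_k\mathsf T_k(\xi)$ in Chebyshev polynomials. By discrete orthogonality, the mean of $\pi_T^2$ over the nodes of that interval is $\rho^2=a_0^2+\frac12\sum_{k\ge1}a_k^2$. Hence $f(x^T)/f(x^0)\ge\rho^2/2$.

If $\eta\ge8n/L$, use $[\lambda,L]$. Then $|a_T|\ge2\,(\eta(L-\lambda)/(4n))^T\ge2$, so $f(x^T)\ge f(x^0)$.

If $\eta<8n/L$, use $[\lambda,2\lambda]$, so that $u=\lambda(3+\xi)/2$. On the ellipse $\xi=(v+v^{-1})/2$ with $|v|=144$, we have $|u|\le38\lambda$. There $|\pi_T|\le B:=\exp(912\,nT/\kappa)$, and Cauchy's estimate gives $|a_k|\le2B\cdot144^{-k}$. We also have $|a_k|\le\sqrt2\rho$. Taking the geometric mean of these two bounds and using $|\mathsf T_k(-3)|\le6^k$, we find

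$$1=\pi_T(0)\le\sum_k6^k|a_k|\le(2\sqrt2\rho B)^{1/2}\sum_{k\ge0}2^{-k}.$$

Thus $\rho^2\ge B^{-2}/128$, which proves the claim. ∎

### Proof of Theorem 4

Put $\sigma=\eta/n=1/(16L)$. Within an epoch,

$$x_{j+1}=x_j-\mu\nabla f(w)-\sigma\zeta_j,\qquad\zeta_j=\nabla f_{i_j}(x_j)-\nabla f_{i_j}(w)+\nabla f(w).$$

Given $x_j$, the vector $\zeta_j$ has mean $\nabla f(x_j)$. By Lemma 1(b), as in [3], its second moment is at most $4L(f(x_j)+f(w))$. Let $S=\sum_{j<n}\|x_{j+1}-x_j\|^2$ and $\bar x=\frac1n\sum_{j=1}^nx_j$. For a fixed point $u$, expanding the square and applying Young's inequality gives

$$\tfrac12\|x_{j+1}-u\|^2-\tfrac12\|x_j-u\|^2\le-\mu\langle\nabla f(w),x_{j+1}-u\rangle-\sigma\langle\zeta_j,x_j-u\rangle+\sigma^2\|\zeta_j\|^2-\tfrac14\|x_{j+1}-x_j\|^2.$$

Sum over $j$ and take expectations. Use convexity and $f(w)\le f(y)+af(x_0)$. The terms $f(x_j)$ then have nonpositive coefficients and can be dropped, which leaves

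$$\tfrac12\mathbb E\|x_n-u\|^2-\tfrac12\|x_0-u\|^2\le-\mu n\,\mathbb E\langle\nabla f(w),\bar x-u\rangle+\eta f(u)+\tfrac\eta4f(y)-\tfrac14\mathbb ES.$$

Since $y^+-w=a(\bar x-x_0)$, smoothness and convexity give

$$f(y^+)\le(1-a)f(y)+af(u)+a\langle\nabla f(w),\bar x-u\rangle+\tfrac12La^2nS.$$

Multiply this by $\mu n/a$ and add it to the previous inequality, noting that $\mu Ln^2a/2\le1/32$. Then sum the result over $u=0$ and $u=y$. Since $\mu n\ge3\eta$,

$$\mathbb E\Big[\tfrac{2\mu n}af(y^+)+\tfrac12\|x_n\|^2+\tfrac12\|x_n-y\|^2+\tfrac7{16}S\Big]\le\Big(\tfrac{2\mu n}a-\tfrac{\mu n}2\Big)f(y)+\tfrac12\|x_0\|^2+\tfrac12\|x_0-y\|^2.$$

Next, $x_n-y^+=(1-a)(x_n-y)+a(x_n-\bar x)$, and so $\frac{1+a}2\|x_n-y^+\|^2\le\frac12\|x_n-y\|^2+anS$. Define

$$\Psi=\tfrac{2\mu n}af(y)+\tfrac12\|x_0\|^2+\tfrac{1+a}2\|x_0-y\|^2,\qquad\mathcal D'=\tfrac{\mu n}2f(y)+\tfrac a2\|x_0-y\|^2.$$

As $an\le1/16$, we have $\mathbb E\Psi^+\le\Psi-\mathcal D'$. From $\|x_0\|^2\le4f(y)/\lambda+2\|x_0-y\|^2$ we get $\Psi\lesssim(n^3+\kappa/n^2)\mathcal D'$. Finally, $f(x_0)\le L\Psi$, and initially $L\Psi\le(n^5+\kappa)f(x^0)$. Iterating over $T/n$ epochs completes the proof. ∎

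### Remarks about the parameters in Theorem 1

The constants $c$ and $\theta$ are the same for all problems, and $\lambda$ is needed only to choose $m$. The $c$ uses of the live table in each epoch pay for the noise of overwriting archived tables. The condition $m^3\le n$ enters through the spread (A.3) of the path and through the bound on $e_j$ in Step 2. Extending the range of $\kappa$ by this argument would require improving both.

### Other Lemmata

**Lemma 1** (standard). *Let $\phi$ be convex with $K$-Lipschitz gradient. For all $a,b,x$:*

*(a) $\phi(b)-\phi(a)\le\langle\nabla\phi(x),b-a\rangle+\frac K2\|b-x\|^2$.*

*(b) If $\phi\ge0$, then $\|\nabla\phi(a)\|^2\le2K\phi(a)$ and $\phi(b)\le2\phi(a)+K\|b-a\|^2$.*

*Proof.* For (a), expand at $x$, bounding $\phi(b)$ above by smoothness and $\phi(a)$ below by convexity. The first part of (b) follows from $0\le\phi(a-\nabla\phi(a)/K)\le\phi(a)-\|\nabla\phi(a)\|^2/(2K)$. The second follows from the first, smoothness and Young's inequality. ∎

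**Lemma 2.** *Consider one epoch of Replay with $p=\gamma m\le1/2$. Let $\varphi_1,\dots,\varphi_n$ be scalar or vector valued maps, fixed at the start of the epoch. Put $\bar\varphi=\operatorname{Av}_i\varphi_i$ and $a=\operatorname{Av}_i\varphi_i(\beta_{0,i})$. Then*

$$\operatorname{Av}_i\varphi_i(\beta_{0,i}^+)-a=p\big(\operatorname{Av}_j\bar\varphi(x_j)-a\big)+\nu,\qquad\mathbb E\nu=0,\qquad\mathbb E\|\nu\|^2\le\frac{8pV}n,$$

*where $V=\operatorname{Av}_jV_j$ and $V_j=\operatorname{Av}_i\mathbb E\|\varphi_i(x_j)-\varphi_i(\beta_{0,i})\|^2$.*

*Proof.* Let $\{\hat\beta_{j,i}\}_i$ be the live table with the marked iterations before $j$ applied, and let $a_j=\operatorname{Av}_i\varphi_i(\hat\beta_{j,i})$. Then

$$a_{j+1}=(1-\theta_j/n)a_j+(\theta_j/n)\bar\varphi(x_j)+\nu_j,$$

where the $\nu_j$ are martingale differences with

$$\mathbb E\|\nu_j\|^2\le\frac{\theta_j}{n^2}\operatorname{Av}_i\mathbb E\|\varphi_i(x_j)-\varphi_i(\hat\beta_{j,i})\|^2.$$

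An entry changes only at a marked iteration, and $\theta_l\le2\theta$. Hence

$$\operatorname{Av}_i\mathbb E\|\varphi_i(\hat\beta_{j,i})-\varphi_i(\beta_{0,i})\|^2\le\sum_{l<j}\frac{\theta_l}nV_l\le2pV\le V,$$

and so $\mathbb E\|\nu_j\|^2\le4\theta(V_j+V)/n^2$.

By the choice of $\theta_l$, the product $\prod_{j<l<m}(1-\theta_l/n)$ telescopes to $1-(m-1-j)\gamma$ for $-1\le j<m$. Unrolling the recursion therefore gives $a_m=(1-p)a+\gamma\sum_j\bar\varphi(x_j)+\nu$. Here $\nu$ is a combination of the $\nu_j$ with deterministic weights in $[0,1]$. Summing their second moments proves the bound. ∎
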